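# Sensor Placement for Kalman Filtering: Exact Fundamental Limits, Optimal Networks, and a Squared-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately $r$ sensors, each reading one state, can estimate an $n$-state linear system with gain at most $\mu$ and full-rank process noise. Tzoumas, Jadbabaie and Pappas gave a lower bound on the error that does not involve the process noise and that vanishes over long observation intervals when $\mu\ge1$. We replace it with three limits, each sharp when the initial state and the process noise have isotropic covariances.

First, for time-variant systems we express the best initial-state error, the best $\log\det$ error and, given a positive lower bound on the gain, the best final-state error as convex programs. The constraints are elementary when $r$ divides $n$, and use Horn's inequalities otherwise.

Second, when $r$ divides $n$, a directed ring has the smallest long-run initial-state error among time-invariant systems. We also find the exact error level below which the number of sensors must grow linearly with $n$, for every observation interval.

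Third, for time-invariant symmetric systems with $\mu\le1$, each sensor removes the initial variance of at most $(1+o(1))\pi^{-2}\log^2\gamma$ states, where $\gamma\to\infty$ is the ratio of initial to process-noise variance. Weighted paths attain this constant when the measurement noise is no larger than the process noise.

## I. Introduction

A sensor attached to one state of a dynamical network also learns about the other states, because the dynamics carry their values to it. This suggests that a long observation interval can substitute for many sensors. However, process noise degrades the values while they travel. In this paper we determine how far the substitution can go.

Specifically, we adopt the model of Tzoumas, Jadbabaie and Pappas [1]. It has $n$ states, $r$ sensors with noise variance $\sigma^2$, an observation interval $[0,k]$, and dynamics of spectral norm at most $\mu$. Their fundamental limit [1, Theorem 1] for the minimum mean square error of the initial state is

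$$
\mathrm{mmse}(x_0)\ \ge\ \frac{n}{d_0+r\sigma^{-2}\sum_{t=0}^k\mu^{2t}},\tag{1}
$$

where $d_0$ is the largest diagonal entry of the inverse covariance of $x_0$. Their bound for the final state $x_k$ carries an extra factor $\lambda_{\min}(L_k^\top L_k)$. This factor is zero for $k\ge1$, since $L_k$ has size $n\times n(k+1)$. We improve this theorem in three ways.

**First,** we find the exact limit for time-variant systems (Theorem 1 and Proposition 1). Our lower bounds hold for all positive definite covariances and are attained for isotropic ones. Even their crudest consequence replaces $r$ in (1) by $r/n$. In an example with 100 states, (1) gives $0.99$, while the true limit is $95.80$.

In comparison, the later work [2] gives a bound of the same type as (1) for batch estimation. The limits in [3]–[5] concern Gramians, which corresponds to zero process noise. Our use of interlacing spectra follows the eigensteps of frame theory [6]. Closest in method is [7], which reduces a static design problem to a tight convex program by Weyl's inequalities. Here the process noise acts nonlinearly on the spectrum between measurements, so we optimize a whole sequence of spectra.

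**Second,** for time-invariant systems with isotropic noise and $r\mid n$, we show that a directed ring with equally spaced sensors minimizes $\mathrm{mmse}(x_0)$ over long intervals (Theorem 2). The linear growth of the number of sensors is proved in [1] for fixed $k$. We prove it uniformly in $k$ whenever the error per state is below an explicit threshold, and we show that this threshold cannot be raised (Corollary 2). A related optimality of delay lines appears in [8], for the different problem of recalling a scalar input from a fully observed state.

**Third,** we treat undirected networks, that is, symmetric time-invariant dynamics, with $\mu\le1$. We bound the eigenvalues of the information matrix of $x_0$ by the value of a minimax problem for Blaschke products. For isotropic noise and vanishing measurement noise, the bound on the smallest eigenvalue is exact (Theorem 3). The squared-logarithm law follows (Theorem 4).

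Symmetric networks are known to have small Gramian eigenvalues [3], [4]. Rational approximation is also an established tool for eigenvalue decay in Lyapunov equations [9], [10] and Riccati equations [11], [12]. Our contribution here is the exact extremal quantity for the noisy estimation problem, with networks that attain it and with no stability margin required.

Section II sets up the model. Sections III, IV and V prove the three groups of results. Section VI gives examples, and Section VII concludes.

## II. Problem Formulation

*Notation.* For a real symmetric matrix $X$, $\lambda(X)$ is the vector of its eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_n(X)$. Let $\mathcal D_n$ be the set of non-negative, non-increasing vectors in $\mathbb R^n$. Inequalities and scalar functions act entrywise on vectors. We write $a_+=\max(a,0)$, $f^t$ for the $t$-fold composition of a function $f$, and $\mathbb C(x)$ for the covariance of $x$. Logarithms are natural.

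### A. System and Estimation Framework

For $0\le t\le k$, consider

$$
x_{t+1}=A_tx_t+w_t,\qquad y_t=Cx_t+v_t .
$$

**Assumption 1 (Noise).** The variables $x_0$, $w_t$, $v_t$ are mutually uncorrelated. Moreover, $\mathbb C(x_0)\succ0$, $\mathbb C(v_t)=\sigma^2I$ with $\sigma>0$, and $W_t\equiv\mathbb C(w_t)\succeq qI$ with $q>0$.

Set $s\equiv\sigma^{-2}$. We call the noise *isotropic* if $\mathbb C(x_0)=\sigma_0^2I$ and $W_t=qI$ for all $t$.

**Assumption 2 (Sensors and gain).** The matrix $C$ selects $r\ge1$ distinct states, so $\Pi\equiv C^\top C$ is a diagonal projection of rank $r$. The singular values of every $A_t$ lie in $[\nu,\mu]$, where $0\le\nu\le\mu$ and $\mu>0$.

The lower bounds on the error of $x_k$ require $\nu>0$. The other lower bounds do not depend on $\nu$.

As in [1], $\mathrm{mmse}(x_i)$ is the mean square error of the best linear estimate of $x_i$ from $y_0,\dots,y_k$. The matrix $\Sigma_z$ is the corresponding error covariance of $z=(x_0,w_0,\dots,w_{k-1})$, and $\log\det\Sigma_z$ is the *$\log\det$ error*.

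The trajectory $(x_0,\dots,x_k)$ is a linear function of $z$ with determinant one. Its inverse error covariance is the matrix of the quadratic form $\xi_0^\top\mathbb C(x_0)^{-1}\xi_0+\Phi(\xi)$, where

$$
\Phi(\xi)\equiv s\sum_{t=0}^k|C\xi_t|^2+\sum_{t=0}^{k-1}u_t^\top W_t^{-1}u_t,\qquad u_t\equiv\xi_{t+1}-A_t\xi_t .
$$

Block elimination, backwards and forwards, gives the standard information recursions [13]. They start from $J_0=s\Pi$ and $F_0=s\Pi+\mathbb C(x_0)^{-1}$, and continue as

$$
\begin{aligned}
J_{t+1}&=s\Pi+A_{k-t-1}^\top\,J_t(I+W_{k-t-1}J_t)^{-1}A_{k-t-1},\\
F_{t+1}&=s\Pi+(A_tF_t^{-1}A_t^\top+W_t)^{-1}.
\end{aligned}\tag{2}
$$

In particular,

$$
\xi_0^\top J_k\xi_0=\min_{\xi_1,\dots,\xi_k}\Phi(\xi),\tag{3}
$$

and

$$
\begin{aligned}
\mathrm{mmse}(x_0)&=\operatorname{tr}\big(\mathbb C(x_0)^{-1}+J_k\big)^{-1},\qquad \mathrm{mmse}(x_k)=\operatorname{tr}F_k^{-1},\\
\log\det\Sigma_z&=-\log\det\big(\mathbb C(x_0)^{-1}+J_k\big)-\sum_{t=0}^{k-1}\log\det\big(W_{k-t-1}^{-1}+J_t\big).
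\end{aligned}\tag{4}
$$

We call $J_k$ the *information matrix* of $x_0$.

### B. Sensor Placement Problems

**Objective 1 (Exact limits).** Given $n$, $r$ and $k$, find the smallest error over all systems and sensor sets that satisfy Assumptions 1 and 2.

**Objective 2 (Limits for every observation interval).** Find the smallest error when $k$ is unrestricted, for time-invariant systems and for undirected networks.

We use the following classical results [14], [15].

**Fact 1 (Eigenvalue inequalities).** Let $X,Y\succeq0$ be $n\times n$.

- (a) (Weyl) $\lambda(X)\le\lambda(X+Y)$. If $\operatorname{rank}Y\le r$, then $\lambda_{j+r}(X+Y)\le\lambda_j(X)$.
- (b) (Ostrowski) If $A$ has singular values in $[\nu,\mu]$, then $\nu^2\lambda(X)\le\lambda(A^\top XA)\le\mu^2\lambda(X)$.
- (c) (Lidskii) For convex $\phi$, $\operatorname{tr}\phi(X+Y)\ge\sum_j\phi(\lambda_j(X)+\lambda_{n+1-j}(Y))$.
- (d) (Rotfel'd) For concave non-decreasing $f$ with $f(0)=0$, $\operatorname{tr}f(X+Y)\le\operatorname{tr}f(X)+\operatorname{tr}f(Y)$.
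- (e) (Converse of interlacing) If $\ell_1\ge b_1\ge\ell_2\ge\dots\ge\ell_n\ge b_n$, then $\lambda(\operatorname{diag}(b)+cc^\top)=\ell$ for some real vector $c$.

## III. Fundamental Limits for Time-Variant Systems

This section addresses Objective 1. We first describe which spectra the recursions (2) can produce, and then optimize over them. Define the increasing concave functions

$$
g(\lambda)\equiv\frac{\mu^2\lambda}{1+q\lambda},\qquad h(\lambda)\equiv\frac{\lambda}{\nu^2+q\lambda}.
$$

**Definition 1 (Admissible chain).** For $b,\ell\in\mathcal D_n$, write $b\to\ell$ if

$$
\ell_{j+r}\le b_j\quad(1\le j\le n-r),\qquad\sum_{j=1}^n(\ell_j-b_j)_+\le rs .
$$

For $f\in\{g,h\}$, let $\Lambda(b,f)$ be the set of $(\ell^0,\dots,\ell^k)\in\mathcal D_n^{k+1}$ with $b\to\ell^0$ and $f(\ell^t)\to\ell^{t+1}$ for all $t<k$.

The set $\Lambda(b,f)$ is compact. It is convex because $f$ is concave.

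**Lemma 1 (One measurement step).** Let $V\succeq0$ and $b,\ell\in\mathcal D_n$.

- (i) If $\lambda(V)\le b$, then $b\to\lambda(V+s\Pi)$.
- (ii) If $r=1$, $b\to\ell$ and $\lambda(V)\ge b$, then $\lambda(OVO^\top+s\Pi)\ge\ell$ for some orthogonal $O$.
- (iii) Let $n=rm$, and let $\bar\ell\in\mathcal D_m$ list the means of the consecutive blocks of $r$ entries of $\ell$. If $f$ is non-negative, increasing and concave, and $f(b)\to\ell$, then $f(\bar b)\to\bar\ell$ for $m$ states and one sensor.

*Proof.* (i) The first condition follows from Fact 1(a). The differences $\lambda_j(V+s\Pi)-\lambda_j(V)$ are non-negative and sum to $rs$, which gives the second.

(ii) Let $\ell'=\max(\ell,b)$, and increase its first entry until $\sum_j(\ell'_j-b_j)=s$. Then $\ell'_j\ge b_j\ge\ell'_{j+1}$. By Fact 1(e), $\lambda(\operatorname{diag}(b)+cc^\top)=\ell'$ for some $c$, and taking traces gives $|c|^2=s$. Hence $\lambda(\operatorname{diag}(\lambda(V))+cc^\top)\ge\ell$. Now rotate $c$ onto the sensed coordinate.

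(iii) By concavity, the block means of $f(b)$ are at most $f(\bar b)$. Average both conditions of Definition 1 over the blocks, using the convexity of $(\cdot)_+$ for the second. ∎

The main result of this section follows.

**Theorem 1 (Exact lower bounds for the estimation error).** Let $\eta\equiv\lambda(\mathbb C(x_0)^{-1})$. Under Assumptions 1 and 2,

$$
\mathrm{mmse}(x_0)\ge\min_{\Lambda(0,g)}\ \sum_{j=1}^n\frac1{\eta_{n+1-j}+\ell^k_j},\tag{5}
$$

$$
\log\det\Sigma_z\ge\min_{\Lambda(0,g)}\Big[-\sum_{j=1}^n\log(\eta_{n+1-j}+\ell^k_j)-\sum_{t=0}^{k-1}\sum_{j=1}^n\log(q^{-1}+\ell^t_j)\Big],\tag{6}
$$

and, if $\nu>0$,

$$
\mathrm{mmse}(x_k)\ge\min_{\Lambda(\eta,h)}\ \sum_{j=1}^n\frac1{\ell^k_j}.\tag{7}
$$

The three programs are convex. If the noise is isotropic and $r\mid n$, each bound is attained. The attaining matrices $A_t$ can be taken to be $\mu$ times orthogonal for (5) and (6), and $\nu$ times orthogonal for (7).

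*Proof.* For $J\succeq 0$ and $W\succeq qI$, the quadratic form of $J(I+WJ)^{-1}$ at $\xi$ is

$$
\min_u\big[(\xi+u)^\top J(\xi+u)+u^\top W^{-1}u\big].
$$

Hence $J(I+WJ)^{-1}\preceq J(I+qJ)^{-1}$. By (2) and Fact 1(b),

$$
\lambda(J_{t+1}-s\Pi)\le g(\lambda(J_t)),\qquad\lambda(F_{t+1}-s\Pi)\le h(\lambda(F_t)).\tag{8}
$$

Lemma 1(i) now gives $(\lambda(J_t))_t\in\Lambda(0,g)$ and $(\lambda(F_t))_t\in\Lambda(\eta,h)$. The bounds follow from (4) and Fact 1(c).

For attainment, first let $r=1$, and take a minimizing chain. The choice $A_{k-t-1}=\mu O^\top$ gives

$$
J_{t+1}=s\Pi+Og(J_t)O^\top .
$$

By Lemma 1(ii), we can choose these rotations successively so that $\lambda(J_t)\ge\ell^t$ for all $t$. Likewise, $A_t=\nu O$ gives $F_{t+1}=s\Pi+Oh(F_t)O^\top$, and we obtain $\lambda(F_t)\ge\ell^t$. No rotation is needed at $t=0$, because $0$ and $\sigma_0^{-2}I$ are rotation invariant. All three objectives are non-increasing in the entries of the chain, so the constructed system attains the bound.

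Now let $n=rm$. By Lemma 1(iii), the block means of a minimizing chain form a chain for $m$ states and one sensor. By Jensen's inequality, $r$ times its objective value is at most the original minimum. Realize this chain as above, and take the direct sum of $r$ copies. ∎

The divisibility condition can be removed at the price of more constraints. Let $\mathcal H_n$ be the set of triples $(\lambda(X),\lambda(Y),\lambda(X+Y))$ for real symmetric $n\times n$ matrices $X,Y$. By the theorem of Klyachko and Knutson–Tao, $\mathcal H_n$ is the convex polyhedral cone given by Horn's inequalities [16, Theorems 1 and 3].

**Proposition 1 (Any number of sensors).** In Definition 1, replace $b\to\ell$ by the condition that $(b',\lambda(s\Pi),\ell)\in\mathcal H_n$ for some $b'\le b$. Then (5)–(7) remain valid convex programs. For isotropic noise they are attained for every $r\le n$.

*Proof.* Convexity follows from that of $\mathcal H_n$ and the concavity of $g$ and $h$. Lemma 1(i) holds with $b'=\lambda(V)$.

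Lemma 1(ii) now holds for every $r$. Indeed, if $\lambda(V)\ge b\ge b'$, then $V\succeq X$ for some $X$ with spectrum $b'$. By the definition of $\mathcal H_n$, some orthogonal $O$ gives $\lambda(OXO^\top+s\Pi)=\ell$. The case $r=1$ of the preceding proof therefore applies for every $r$. ∎

Next we give closed-form bounds. Let $c_t\equiv\sum_{j=1}^t\mu^{-2j}$. Induction gives

$$
\frac1{g^t(\lambda)}=\frac{\mu^{-2t}}\lambda+qc_t,\qquad\frac1{h^t(\lambda)}=\frac{\nu^{2t}}\lambda+q\sum_{j=0}^{t-1}\nu^{2j}.\tag{9}
$$

**Corollary 1 (Explicit trade-offs).**

(i) For every $\mathbb C(x_0)\succ0$,

$$
\mathrm{mmse}(x_0)\ge\frac{n}{\frac1n\operatorname{tr}\mathbb C(x_0)^{-1}+\frac rn\sigma^{-2}\sum_{t=0}^k\mu^{2t}} .
$$

(ii) If $\mathbb C(x_0)\succeq\sigma_0^2I$, then

$$
\mathrm{mmse}(x_0)\ge n\sigma_0^2-r\sum_{t=0}^k\frac{\sigma_0^4}{\sigma_0^2+\sigma^2\mu^{-2t}+qc_t}.
$$

This is attained for isotropic noise whenever $n\ge r(k+1)$.

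(iii) Let $t\ge1$ and $rt<n$. Then $\lambda_{rt+1}(J_k)\le1/(qc_t)$ for every $k$. If also $t\le k$ and $\nu>0$, then

$$
\mathrm{mmse}(x_k)\ge(n-rt)\,q\sum_{j=0}^{t-1}\nu^{2j}.
$$

*Proof.* (i) Every chain in $\Lambda(0,g)$ satisfies $\sum_j\ell^0_j\le rs$ and $\sum_j\ell_j^{t+1}\le rs+\mu^2\sum_j\ell_j^t$. Apply the arithmetic–harmonic mean inequality to (5).

(ii) For $f$ as in Fact 1(d), (8) gives $\operatorname{tr}f(J_{t+1})\le rf(s)+\operatorname{tr}(f\circ g)(J_t)$. The function $f\circ g$ is of the same type, so

$$
\operatorname{tr}f(J_k)\le r\sum_{t=0}^kf(g^t(s)).
$$

Take $f(\lambda)=\sigma_0^2-(\sigma_0^{-2}+\lambda)^{-1}$ and use (9). For equality, sense the first $r$ states and let $A_t$ be $\mu$ times the cyclic shift by $r$ positions. The non-zero eigenvalues of $J_k$ are then $g^t(s)$ for $0\le t\le k$, each repeated $r$ times.

(iii) For $t\le k$, the first condition of Definition 1 gives $\ell^k_{rt+1}\le g^t(\ell_1^{k-t})$, and likewise with $h$. Apply (9). For $t>k$ we have $\lambda_{rt+1}(J_k)=0$, since $\operatorname{rank}J_k\le r(k+1)$. ∎

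Part (i) is strictly stronger than (1) whenever $n>1$. Part (iii) shows that, for $\nu>1$ and $k\ge n/r$, the filtering error is exponential in $n/r$.

The upper bounds in [1, Theorem 1] are derived for an empty sensor set. They too have an exact counterpart.

**Proposition 2 (Decoupled systems are the worst).** For isotropic noise, $\mathrm{mmse}(x_0)$ is largest when $A_t\equiv\nu I$, and $\mathrm{mmse}(x_k)$ is largest when $A_t\equiv\mu I$.

*Proof.* Let $B_l(X)$ be the sum of the $l$ smallest eigenvalues of $X$. The relation "$B_l(X)\ge B_l(X')$ for all $l$" is preserved by non-decreasing concave functions. It also implies $\operatorname{tr}\phi(X)\le\operatorname{tr}\phi(X')$ for convex decreasing $\phi$ [15, Ch. II].

Let $J'_t$ be the matrices for $A_t\equiv\nu I$, and let $g_\nu$ be $g$ with $\nu$ in place of $\mu$. Suppose the relation holds for $J_t$ and $J'_t$, as it does at $t=0$. By Fact 1(b) and the superadditivity of $B_l$,

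$$
B_l(J_{t+1})\ge B_l(s\Pi)+B_l(g_\nu(J'_t))=B_l(J'_{t+1}).
$$

The equality holds because $\Pi$ and $J'_t$ are diagonal and similarly ordered. Induction and (4) prove the first claim. The second follows in the same way from $F_t$, using $h$ with $\mu$ in place of $\nu$. ∎

## IV. Fundamental Limits for Time-Invariant Systems

We turn to Objective 2. Let $n=rm$. The map $\rho\mapsto s+g^m(\rho)$ is concave, bounded and positive at zero, so it has a unique positive fixed point $\rho_1$. By (9), $\rho_1$ is a root of a quadratic equation. Set $\rho_{j+1}\equiv g(\rho_j)$ for $j<m$.

**Theorem 2 (Optimality of the directed ring).** Let $A_t\equiv A$ with $\|A\|_2\le\mu$, let $n=rm$, and let $\mathbb C(x_0)\succeq\sigma_0^2I$. For every $k$,

$$
\mathrm{mmse}(x_0)\ge r\sum_{j=1}^m\frac1{\sigma_0^{-2}+\rho_j}.
$$

For isotropic noise, the ring $Ae_i=\mu e_{i-1}$ (indices modulo $n$) with a sensor at every $m$-th node attains this value as $k\to\infty$.

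*Proof.* By (3) and (4), we may assume isotropic noise. The matrices $J_k$ are then non-decreasing in $k$ by (3), and bounded by $(s+\mu^2/q)I$ by (8). So they converge to some $J$, and $g(\lambda(J))\to\lambda(J)$.

Let $\ell\in\mathcal D_m$ be the block means of $\lambda(J)$, and set $\psi(\lambda)\equiv\lambda-g(\lambda)$. By Lemma 1(iii),

$$
\ell_{j+1}\le g(\ell_j),\qquad\sum_j\psi(\ell_j)\le s=\sum_j\psi(\rho_j).\tag{10}
$$

Since $g^m(\rho_1)<\rho_1$ and $g$ is strictly increasing, we have $g(\rho_1)<\rho_1$. Hence the $\rho_j$ decrease and $\psi(\rho_j)>0$. As $\psi$ is convex with $\psi(0)=0$, the slopes $\psi'(\rho_j)$ are positive and non-increasing in $j$. Therefore

$$
\kappa_j\equiv\frac{(\sigma_0^{-2}+\rho_j)^{-2}}{\psi'(\rho_j)}
$$

is positive and non-decreasing in $j$.

By (10), $\ell_{j+1}>\rho_{j+1}$ implies $\ell_j>\rho_j$. So $\ell_j>\rho_j$ holds exactly for $j\le d$, for some $d\ge0$. With $\kappa\equiv\kappa_{\max(d,1)}$,

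$$
\sum_j\frac{\ell_j-\rho_j}{(\sigma_0^{-2}+\rho_j)^2}\le\kappa\sum_j\psi'(\rho_j)(\ell_j-\rho_j)\le\kappa\sum_j\big(\psi(\ell_j)-\psi(\rho_j)\big)\le0 .
$$

Now use the convexity of $\lambda\mapsto(\sigma_0^{-2}+\lambda)^{-1}$, first within each block and then through its tangents at the $\rho_j$. This gives

$$
\mathrm{mmse}(x_0)\ge r\sum_j(\sigma_0^{-2}+\ell_j)^{-1}\ge r\sum_j(\sigma_0^{-2}+\rho_j)^{-1}.
$$

For the ring, $J$ is diagonal and $m$-periodic, with $J_{ii}=s\Pi_{ii}+g(J_{i-1,i-1})$. These are the equations that define the $\rho_j$. ∎

**Corollary 2 (Threshold for linear growth of the number of sensors).** Let $\mathbb C(x_0)\succeq\sigma_0^2I$ and

$$
\alpha^\star\equiv\Big(\sigma_0^{-2}+\frac{(\mu^2-1)_+}q\Big)^{-1}.
$$

(i) For each $\alpha<\alpha^\star$ there is $\delta=\delta(\alpha,\mu,\sigma_0,q)>0$ with the following property. Every system with $\mathrm{mmse}(x_0)\le n\alpha$, time-variant or not, has $r\ge\delta n$, whatever $k$ and $\sigma$ are.

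(ii) For isotropic noise and $\mu>1$, one sensor on the ring achieves $\mathrm{mmse}(x_0)<n\alpha^\star$ for all large $k$.

*Proof.* (i) The numbers $\alpha_t\equiv(\sigma_0^{-2}+1/(qc_t))^{-1}$ tend to $\alpha^\star$. Fix $t$ with $\alpha_t>\alpha$. Corollary 1(iii) gives $n\alpha\ge(n-rt)\alpha_t$, so we may take $\delta=(1-\alpha/\alpha_t)/t$.

(ii) The inequality $\psi(\rho_j)>0$ says that $\rho_j>(\mu^2-1)/q$. Apply Theorem 2 with $r=1$. ∎

For isotropic noise and $\mu\le1$, the level $\alpha^\star=\sigma_0^2$ is met with no sensors. So the threshold is exact for every $\mu$. By contrast, for $\mu>1$ the number of sensors required by (1) decays exponentially in $k$ at every error level.

## V. Fundamental Limits for Undirected Networks

In this section $A_t\equiv A$ is symmetric, $\|A\|_2\le\mu\le1$, and $\nu=0$. By (3), an initial state is hard to estimate if a small input $u$ can hide it from the sensors. We first solve a scalar version of this hiding problem.

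**Definition 2 (The numbers $\zeta_m$).** For *nodes* $p=(p_1,\dots,p_m)\in(-1,1)^m$, $m\ge 1$, and for $|a|<1$, let

$$
\Theta_p(a)\equiv\prod_{j=1}^m\frac{a-p_j}{1-p_ja},\qquad E_p(a)\equiv\frac{(1-a^2)\,\Theta_p(a)^2}{1-\Theta_p(a)^2}.
$$

For $\mu<1$, set $\zeta_m(\mu)\equiv\inf_p\max_{|a|\le\mu}E_p(a)$. Set $\zeta_m\equiv\zeta_m(1)\equiv\sup_{\mu<1}\zeta_m(\mu)$.

Adding a node cannot increase $E_p$, and the single node $0$ gives $E_p(a)=a^2$. Hence $\zeta_{m+1}(\mu)\le\zeta_m(\mu)\le1$.

Let $Q(z)\equiv\prod_j(1-p_jz)$, and let $\mathcal K_p$ be the $m$-dimensional space of real rational functions $P/Q$ with $\deg P<m$. We identify a function with its sequence of Taylor coefficients and use the $\ell^2$ inner product.

**Lemma 2 (Cost of steering one mode).** For $|a|<1$,

$$
\min\Big\{\sum_{t\ge0}(x_{t+1}-ax_t)^2:\ x\in\mathcal K_p,\ x_0=1\Big\}=E_p(a).
$$

*Proof.* If $a$ is a node, then $x=1/(1-az)$ lies in $\mathcal K_p$ and has cost zero. So suppose it is not.

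The sequence $x_{t+1}-ax_t$ is the function $U=((1-az)x-x(0))/z$, which lies in $\mathcal K_p$. The map $x\mapsto U$ is injective, because $1/(1-az)\notin\mathcal K_p$. It is therefore a bijection of $\mathcal K_p$.

Write $\beta_j(z)=(z-p_j)/(1-p_jz)$. The classical Takenaka–Malmquist functions

$$
\varphi_j(z)=\frac{\sqrt{1-p_j^2}}{1-p_jz}\prod_{i<j}\beta_i(z)
$$

form an orthonormal basis of $\mathcal K_p$; see [17] for their use with Riccati equations. Evaluating $U$ at $z=1/a$ gives

$$
x(0)=-\sum_j\chi_j(a)\langle U,\varphi_j\rangle,\qquad\chi_j(a)\equiv\frac{\sqrt{1-p_j^2}}{a-p_j}\prod_{i<j}\beta_i(a)^{-1}.
$$

For $a=0$ the same identity holds by continuity. The minimum is thus $1/\sum_j\chi_j(a)^2$. Since

$$
\beta_j(a)^{-2}-1=\frac{(1-a^2)(1-p_j^2)}{(a-p_j)^2},
$$

the sum $\sum_j\chi_j(a)^2$ telescopes to $(\Theta_p(a)^{-2}-1)/(1-a^2)=1/E_p(a)$. ∎

**Theorem 3 (Information limit for undirected networks).** Let $0<\mu\le1$.

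(i) For every symmetric $A$ with $\|A\|_2\le\mu$, every $k$ and $\sigma$, and every $m\ge1$ with $rm<n$,

$$
\lambda_{rm+1}(J_k)\le\frac{\zeta_m(\mu)}q .
$$

(ii) Let $W_t\equiv qI$, $r<n$, $m=\lceil n/r\rceil-1$ and $\epsilon>0$. There is a symmetric $A$ with $\|A\|_2\le\mu$ such that, for all large $k$,

$$
\lambda_n(J_k)\ge(1-\epsilon)\frac{\zeta_m(\mu)}{q+9\sigma^2}.
$$

Its graph consists of $r$ weighted paths, with self-loops allowed, each with one sensor at an end.

In particular, in the setting of (ii), the supremum of $\lambda_n(J_k)$ over networks and intervals tends to $\zeta_m(\mu)/q$ as $\sigma\to0$.

*Proof.* We may assume $\mu<1$. For (i) this follows from the continuity of $J_k$ in $A$, and for (ii) from the definition of $\zeta_m(1)$.

*Part (i).* Fix $p$, and let $A=\sum_aaP_a$ be the spectral decomposition. For each eigenvalue $a$, let $x^a=\sum_j\alpha_j(a)\varphi_j$ be the minimizer in Lemma 2. The conditions

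$$
C\sum_a\alpha_j(a)P_a\xi_0=0,\qquad j=1,\dots,m,
$$

define a subspace of codimension at most $rm$. For $\xi_0$ in this subspace, the trajectory $\xi_t=\sum_ax^a_tP_a\xi_0$ starts at $\xi_0$ and has $C\xi_t=0$ for all $t$. Its input satisfies

$$
\sum_t|u_t|^2=\sum_aE_p(a)|P_a\xi_0|^2 .
$$

By (3), $\xi_0^\top J_k\xi_0\le q^{-1}|\xi_0|^2\max_{|a|\le\mu}E_p(a)$. Apply the Courant–Fischer theorem and take the infimum over $p$.

*Part (ii).* Steps 1–5 treat the case $r=1$, $n=m+1$. Write $\zeta=\zeta_m(\mu)$.

*Step 1: Nodes with equal local maxima.* Consider the simplex

$$
-\mu=p_0\le p_1\le\dots\le p_m\le p_{m+1}=\mu .
$$

Its barycentric coordinates are proportional to the gaps $p_{i+1}-p_i$. For $0\le i\le m$, let $M_i(p)$ be the maximum of $E_p$ on $[p_i,p_{i+1}]$. Each $M_i$ is continuous and vanishes when its gap is zero, and $\max_iM_i>0$.

So every point lies in one of the closed sets $\{M_i=\max_lM_l\}$ for an index $i$ whose barycentric coordinate is positive. By the Knaster–Kuratowski–Mazurkiewicz lemma, these sets have a common point $p$. At this point all the $M_i$ are equal, positive, and at least $\zeta$. Choosing maximizers, we obtain

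$$
-\mu\le a_0<p_1<a_1<\dots<p_m<a_m\le\mu,\qquad E_p(a_i)\ge\zeta .
$$

*Step 2: The network.* The map $a\mapsto\hat a\equiv a/(1+a^2)$ is increasing on $[-1,1]$, and

$$
(p_j-a_i)(1-a_ip_j)=(1+a_i^2)(1+p_j^2)(\hat p_j-\hat a_i).\tag{11}
$$

By interlacing, the residues $\tau_i$ in

$$
\frac{\prod_{j=1}^m(z-\hat p_j)}{\prod_{i=0}^m(z-\hat a_i)}=\sum_{i=0}^m\frac{\tau_i}{z-\hat a_i}\tag{12}
$$

are positive. Let $D=\operatorname{diag}(a_0,\dots,a_m)$, and let $c$ be a unit vector with $c_i^2$ proportional to $\tau_i(1+a_i^2)$.

The $a_i$ are distinct and the $c_i$ are non-zero, so $c,Dc,\dots,D^mc$ are linearly independent. In the orthonormal basis obtained from them by Gram–Schmidt, $D$ is tridiagonal and $c$ is the first basis vector. This is the required path. The cost $\Phi$ is invariant under the change of basis, so we continue with $A=D$ and $C=c^\top$.

*Step 3: Trajectories that the sensor cannot see.* Define vectors $v^{(1)},\dots,v^{(m)}$ by

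$$
v^{(j)}_i=\frac{c_i}{(p_j-a_i)(1-a_ip_j)} .
$$

By (11), and by (12) at $z=\hat p_j$, they are orthogonal to $c$. By (11) they are the columns of a rescaled Cauchy matrix, so they form a basis of $c^\perp$.

Let $(\xi_t)_{t\ge0}$ be a finitely supported sequence in $c^\perp$, with input $u$. Write $\xi_0=\sum_jb_jv^{(j)}$ and set $\xi^*_t\equiv\sum_jb_jp_j^tv^{(j)}$. For $t\ge1$, the input $u^*$ of $\xi^*$ satisfies

$$
u^*_{t-1}-Du^*_t=\sum_jb_jp_j^{t-1}(I-p_jD)(p_jI-D)v^{(j)}=\Big(\sum_jb_jp_j^{t-1}\Big)c .
$$

Since $\xi_0=\xi_0^*$ and $\xi_t-\xi_t^*\in c^\perp$, summation by parts gives

$$
\langle u^*,u-u^*\rangle=\sum_{t\ge1}(u^*_{t-1}-Du^*_t)^\top(\xi_t-\xi^*_t)=0 .
$$

Each coordinate of $\xi^*$ belongs to $\mathcal K_p$. Hence, by Lemma 2,

$$
\|u\|^2\ge\|u^*\|^2\ge\sum_iE_p(a_i)\,\xi_{0,i}^2\ge\zeta|\xi_0|^2 .\tag{13}
$$

*Step 4: General trajectories.* Let $\xi$ be any finitely supported sequence, with input $u$ and output $o_t=c^\top\xi_t$. The sequence $\xi_t-o_tc$ lies in $c^\perp$, and its input has norm at most $\|u\|+2\|o\|$. By (13) and $\zeta\le1$, we get $\sqrt\zeta\,|\xi_0|\le\|u\|+3\|o\|$. The Cauchy–Schwarz inequality then gives

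$$
\frac{\|u\|^2}q+\frac{\|o\|^2}{\sigma^2}\ge\frac{\zeta\,|\xi_0|^2}{q+9\sigma^2}.\tag{14}
$$

*Step 5: Finite intervals.* The pair $(D,c^\top)$ is observable. So the cost of a segment $\xi_T,\dots,\xi_{T+m}$ is a positive definite quadratic form, and it is at least $|\xi_T|^2/K$ for some constant $K$.

Let $k+1\ge R(m+1)$, and let $\xi$ be a trajectory on $[0,k]$. One of $R$ disjoint segments has cost at most $\Phi(\xi)/R$. Keep $\xi$ up to the first time $T$ of that segment, and set it to zero afterwards. The resulting infinite sequence has cost at most

$$
\Phi(\xi)+\frac{|D\xi_T|^2}{q}\le\Big(1+\frac K{qR}\Big)\Phi(\xi).
$$

For large $R$, (14) and (3) give the claim.

*Step 6: Several sensors.* Take $n-rm$ paths with $m+1$ nodes, and $r(m+1)-n$ paths with $m$ nodes. If $m\ge2$, the shorter paths meet the bound because $\zeta_{m-1}(\mu)\ge\zeta_m(\mu)$. If $m=1$, they are single sensed nodes, whose information is at least $\sigma^{-2}$. ∎

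It remains to estimate $\zeta_m$. The root-exponential rate and the graded choice of nodes below go back to Newman [18] and Ganelius [19]. We include a proof for our function $E_p$.

**Lemma 3 (Size of $\zeta_m$).** For $m\ge2$,

$$
\zeta_m\ge e^{-\pi\sqrt m},\qquad\zeta_{m+1}\le1000\,m\,e^{-\pi\sqrt m}.
$$

*Proof.* Substitute $a=\tanh\theta$ and $p_j=\tanh\theta_j$. Let $\omega(y)\equiv\log\coth|y|$ and $L\equiv\pi\sqrt m/2$. Then

$$
-\log|\Theta_p(a)|=\sum_j\omega(\theta-\theta_j),\qquad e^{-2|\theta|}\le1-a^2\le4e^{-2|\theta|}.
$$

From $\omega(y)=2\sum_{l\text{ odd}}e^{-2l|y|}/l$ we obtain

$$
\int_{\mathbb R}\omega(y)\,dy=\frac{\pi^2}4,\qquad\int_{\mathbb R}|y|\,\omega(y)\,dy=\sum_{l\text{ odd}}l^{-3}\le\frac{\pi^2}8 .
$$

*Lower bound.* We have $E_p\ge(1-a^2)\Theta_p^2$. So for any $m$ nodes, the mean of $\log E_p$ over $\theta\in[-L,L]$ is at least $-L-m\pi^2/(4L)=-\pi\sqrt m$.

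*Upper bound.* The density $d(y)\equiv4\pi^{-2}(L-|y|)_+$ has mass $m$. Split $[-L,L]$ into $m$ intervals of unit mass, and take their $m+1$ endpoints as the $\theta_j$.

For $|\theta|>L$, the nearer of the nodes $\pm L$ alone gives

$$
E_p\le\frac{\sinh^2(|\theta|-L)}{\cosh^2\theta}\le e^{-2L}.
$$

Now let $\theta$ lie in one of the intervals, say $I$. On every other interval, $\omega(\theta-y)$ is largest at the endpoint nearest to $I$, and these endpoints are distinct. Therefore

$$
\sum_j\omega(\theta-\theta_j)\ge\int_{\mathbb R}\omega(\theta-y)d(y)\,dy-\int_I\omega(\theta-y)d(y)\,dy .
$$

Since $d(\theta-y)\ge4\pi^{-2}(L-|\theta|-|y|)$, the first integral is at least $L-|\theta|-\frac12$. In the second, the density has unit mass and is at most $d(0)=2\sqrt m/\pi$. Put $\delta=1/(2d(0))$. Using $\omega(y)\le\log(1+1/|y|)$, the second integral is at most

$$
\frac1\delta\int_0^\delta\omega(y)\,dy\le1+\log\Big(1+\frac{4\sqrt m}\pi\Big).
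$$

It follows that $(1-a^2)\Theta_p^2\le4e^3(1+4\sqrt m/\pi)^2e^{-2L}$.

Finally, each interval has length at most $\pi/\sqrt2$, the length of the two outermost ones. So some $\theta_j$ lies within $\pi/(2\sqrt2)$ of $\theta$, and $(1-\Theta_p^2)^{-1}\le\cosh^2(\pi/(2\sqrt2))<3$. The claim follows because $12e^3(1+4\sqrt m/\pi)^2\le1000m$ for $m\ge2$. ∎

**Theorem 4 (Squared-logarithm law).** Let $\gamma\equiv\sigma_0^2/q$ and

$$
N(\gamma)\equiv1+\sum_{m\ge1}\frac{\gamma\zeta_m}{1+\gamma\zeta_m}.
$$

(i) For every symmetric time-invariant $A$ with $\|A\|_2\le1$, every $\mathbb C(x_0)\succeq\sigma_0^2I$, and all $k$ and $\sigma$,

$$
\mathrm{mmse}(x_0)\ge\sigma_0^2\big(n-rN(\gamma)\big).
$$

(ii) As $\gamma\to\infty$,

$$
N(\gamma)=\frac{\log^2\gamma}{\pi^2}+O(\log\gamma\,\log\log\gamma).
$$

(iii) Let the noise be isotropic with $\sigma^2\le q$, and let $\gamma$ be large. For every $r$ there are a network as in (i) and a $k$ with

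$$
\frac nr=\frac{\log^2\gamma}{\pi^2}-O(\log\gamma\,\log\log\gamma),\qquad\mathrm{mmse}(x_0)\le\frac{n\sigma_0^2}{\log\gamma}.
$$

Hence the constant $\pi^{-2}$ cannot be lowered.

*Proof.* (i) By (4),

$$
n-\frac{\mathrm{mmse}(x_0)}{\sigma_0^2}\le\sum_j\frac{\sigma_0^2\lambda_j(J_k)}{1+\sigma_0^2\lambda_j(J_k)} .
$$

Bound each of the first $r$ terms by one, and each later block of $r$ terms by Theorem 3(i).

(iii) Take $m=\lfloor\pi^{-2}\log^2(\gamma/(20\log\gamma))\rfloor$ and $n=r(m+1)$. Lemma 3 gives $\zeta_m\ge20\gamma^{-1}\log\gamma$. Theorem 3(ii) with $\epsilon=\frac12$ then gives $\sigma_0^2\lambda_n(J_k)\ge\log\gamma$, and (4) yields the error bound.

(ii) The lower estimate follows from (i) and (iii). For the upper estimate, let $M=\lceil\pi^{-2}(\log\gamma+3\log\log\gamma)^2\rceil$. By Lemma 3,

$$
N(\gamma)\le1+M+1000\gamma\sum_{m\ge M}me^{-\pi\sqrt m}=1+M+O\big(\gamma M^{3/2}e^{-\pi\sqrt M}\big)=M+O(1).\qquad∎
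$$

Consequently, removing a fraction $\beta$ of the initial variance $n\sigma_0^2$ of such a network takes at least $(\pi^2-o(1))\beta n/\log^2\gamma$ sensors. This holds however accurate the sensors are and however long they observe.

## VI. Examples and Discussion

### A. Size of the Improvement

Let $n=100$, $r=1$, $k=99$ and $\mu=\sigma=\sigma_0=q=1$, with isotropic noise. Bound (1) equals $100/101$. Corollary 1(ii) gives

$$
\mathrm{mmse}(x_0)\ge100-\sum_{t=0}^{99}\frac1{t+2}\approx95.80,
$$

and the directed ring attains this value.

### B. Cycling Through the States Is Not Always Optimal

Let $n=2$, $r=1$, $k=2$ and $\mu=\sigma=\sigma_0=1$, and let $q\to0$. Exchanging the two states at each step produces the spectra $(1,0)$, $(1,1)$, $(2,1)$, and error $5/6$. Rotating by $60^\circ$ produces $(1,0)$, $(\frac32,\frac12)$, $(\frac32,\frac32)$, and error $4/5$.

So the most balanced intermediate spectrum need not lead to the best final one. This is why Theorem 1 optimizes the whole chain.

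### C. Directed and Undirected Networks

Let $\mu=q=1$ and $r=1$, in the limit $k\to\infty$, $\sigma\to0$. On the ring with $m+1$ nodes, the smallest information eigenvalue is $1/m$. For undirected networks with $m+1$ nodes, its supremum is $\zeta_m=e^{-\pi\sqrt m+O(\log m)}$.

For $m=2$, the nodes $\pm p$ with $p^2=\sqrt2-1$ give

$$
E_p(a)=\frac{(a^2-p^2)^2}{(1+a^2)(1-p^4)} .
$$

On $[-1,1]$ this function takes its maximum $(\sqrt2-1)/2$ at $a=-1,0,1$. Step 2 of Theorem 3 then produces the three-node path with zero diagonal and squared edge weights $1-1/\sqrt2$ and $1/\sqrt2$, starting from the sensor. Its smallest information eigenvalue is $(\sqrt2-1)/2\approx0.207$, compared with $1/2$ for the ring.

## VII. Concluding Remarks

For isotropic noise, we replaced the bounds of [1, Theorem 1] by the exact best and worst errors over time-variant systems of bounded gain. We identified the directed ring as the best time-invariant network for long-run estimation of $x_0$ when $r\mid n$, and located the error level below which linearly many sensors are needed for every interval. For undirected networks of norm at most one, we obtained the squared-logarithm law with its sharp constant.

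These limits are sharp over classes of systems, and a particular system may perform much worse. Bound (6) limits the optimum of the $\log\det$ placement problems in [1], but we do not improve the approximation factors of the greedy algorithms given there. The exact minimum of $\mathrm{mmse}(x_0)$ over undirected networks at finite $\gamma$ remains open.
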